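\documentclass[11pt]{article}
\usepackage{a4wide,amsmath,amsthm,amssymb,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\lip}{lip}
\DeclareMathOperator{\id}{id}

\title{The optimal rate under a Lipschitz preconditioned Hessian\\ depends on the kernel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The regularized preconditioned Newton method of Bodard and Patrinos finds an $\eps$-stationary point in $\cO(\eps^{-3/2})$ iterations whenever the preconditioned Hessian is Lipschitz continuous, for every admissible isotropic reference function $h(\|\cdot\|)$. We study how far deterministic methods can improve this rate, uniformly in the dimension. For the standard kernels $h$, they cannot improve it at all. However, for every $\theta\in[1,3/2]$ we construct kernels, arbitrarily close to the standard ones together with their second derivatives, for which the optimal complexity is $\Theta(\eps^{-\theta})$. For a generic kernel, in the sense of Baire, it is $\Theta(\log(1/\eps))$. The cause is a rigidity property: symmetry of the Hessian converts roughness of $h''$ into a bound on the curvature of the gradient lines of the objective. For generic kernels, these lines must be straight.
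\end{abstract}

\tableofcontents

\section{Introduction}

We consider the number of oracle calls needed to find an approximate stationary point of
\begin{equation}\tag{P}
\operatorname*{minimize}_{x\in\R^n} f(x),
\end{equation}
where $f\in\cC^2$ may be nonconvex and $f(0)-\inf f\le\Delta$. If $\nabla^2f$ is Lipschitz continuous, the dimension-free answer is of order $\eps^{-3/2}$ \cite{NP,CDHS}. Bodard and Patrinos \cite{BP} replace this hypothesis by one that involves a convex \emph{reference function} $\phi$. They form the preconditioned gradient and its Jacobian,
\[
g(x):=\nabla\phi^*(\nabla f(x)),\qquad H(x):=\nabla^2\phi^*(\nabla f(x))\nabla^2f(x),
\]
and assume that $H$ is $L$-Lipschitz continuous. Suppose that $\phi=h(\|\cdot\|)$ for a $\mu$-strongly convex $\cC^2$ \emph{kernel} $h$, as in Assumption~\ref{as:kernel} below. Their regularized Newton method then finds a point with $\|g(x)\|\le\eps$ in
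\begin{equation}\label{eq:BP}
\cO\Big(1+\frac{\sqrt L\,\Delta}{\mu\,\eps^{3/2}}\Big)
\end{equation}
iterations \cite[Theorem 3.6]{BP}.

Every such kernel is asymptotically quadratic at the origin. One might therefore expect the classical lower bound to carry over, making \eqref{eq:BP} optimal for every kernel. We show that this is false. The optimal rate is sensitive to the local Lipschitz modulus of
\begin{equation}\label{eq:rho}
\rho(t):=\frac{h'(t)}{t\,h''(t)} .
\end{equation}
This function already has a role in \cite{BP}: the preconditioned Newton step is the classical one multiplied by $1/\rho(\|g(x)\|)$.

\paragraph{Contributions}
All results concern isotropic reference functions, deterministic methods, and the worst case over all dimensions.
\begin{itemize}
\item For kernels with $\rho\le1$, we prove a lower bound in terms of the local Lipschitz modulus $\Lambda$ of $\rho^2$ (Theorem~\ref{thm:lower}). For the kernels proposed in \cite{BP} and $\eps\le1/4$, it matches \eqref{eq:BP} up to an absolute constant.
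\item For kernels with $\rho\le1$ and $t\Lambda(t)$ bounded below by a large constant, we give a method that exploits $\Lambda$. Under monotonicity conditions on $\Lambda$, the two bounds match and the optimal complexity is of order $\eps^{-2}\Lambda(\eps)^{-1/2}$ (Theorem~\ref{thm:formula}). Every exponent in $[1,3/2]$ occurs in this way, for arbitrarily small perturbations of the standard kernels (Theorem~\ref{thm:spectrum}).
\item If $h''$ is Lipschitz continuous on no interval, which is the generic case, then all objectives in the class have straight gradient lines and the optimal complexity is $\Theta(\log(1/\eps))$ (Theorem~\ref{thm:generic}). No kernel admits a smaller order. Without function values, no kernel admits an order smaller than $\eps^{-3/2}$ (Theorem~\ref{thm:all}).
\end{itemize}
The faster rates arise because a rough kernel admits fewer objectives. Thus Lipschitz continuity of $H$, which was introduced as a relaxation of the classical hypothesis, can be a severe geometric restriction. The growth of $h$, and even the size of $h''$, do not reveal whether this happens.

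\paragraph{Notation}
We write $\|\cdot\|$ for the Euclidean norm and the induced operator norms, and $D$ for the Jacobian. As in \cite{RW}, the local Lipschitz modulus of a map $\psi$ is
\[
\lip\psi(x):=\limsup_{x',x''\to x,\ x'\ne x''}\frac{\|\psi(x')-\psi(x'')\|}{\|x'-x''\|}\in[0,\infty].
\]
If $\lip\psi\le L$ on $\R^n$, then $\psi$ is $L$-Lipschitz continuous. The letters $c,C$ denote positive absolute constants that may change between occurrences. We set $0\cdot\infty=0$ and $\log_2^+=\max\{\log_2,0\}$. Asymptotic statements refer to $\eps\to0$ with $h,L,\Delta$ fixed.

\subsection{Related work}

\paragraph{Nonlinear preconditioning}
Preconditioning the gradient by $\nabla\phi^*$ was studied for convex problems in \cite{MPTD} and for nonconvex problems in \cite{LP,OQLP}. Lipschitz continuity of $H$ appears in \cite{BPsaddle}, and \cite{BP} builds second-order methods on it. We know of no earlier result in which the regularity of the kernel changes the optimal exponent.

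\paragraph{Lower bounds}
Carmon, Duchi, Hinder and Sidford \cite{CDHS} prove the $\eps^{-3/2}$ lower bound for the quadratic kernel, even for randomized methods. We use their chain function and resisting oracle, with a modification that controls the region where the gradient is small. Chewi, Bubeck and Salim \cite{CBS} show that, for univariate functions with Lipschitz derivative, function values reduce the deterministic complexity from polynomial to logarithmic. Theorem~\ref{thm:all} adapts their two hard families, and the bisection in Theorem~\ref{thm:generic} is in the spirit of their algorithm. Recent lower bounds treat first-order methods under higher-order smoothness \cite{Zhou} and convex $(L_0,L_1)$-smooth problems \cite{RFGS}.

\paragraph{Geometry of gradient lines}
Functions whose gradient norm is a function of their value are called transnormal \cite{Wang}. Locally, they are reparametrized solutions of the eikonal equation. Differentiable solutions of that equation have straight characteristics, and comparison along these characteristics yields $\cC^{1,1}$ regularity \cite{CC,Ignat}. Lemma~\ref{lem:tube} borrows this comparison idea, in a setting where the gradient lines are only nearly straight and the gradient is known to be nonzero only along one curve. Gradient lines are also used to locate stationary points in \cite{BM}, with a gain that requires low dimension.

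\subsection{Properties of the reference function}

Throughout, $\phi=h(\|\cdot\|)$, and a \emph{kernel} is a function $h$ with the following properties.

\begin{assumption}\label{as:kernel}
The function $h:\R\to[0,\infty]$ is convex, lsc and even, with $h(0)=0$. The interior of its domain is $(-\bar t,\bar t)$, where $0<\bar t\le\infty$. On this interval $h\in\cC^2$ and $h''\ge\mu>0$, and $h'(t)\to\infty$ as $t\to\bar t$.
\end{assumption}

Such a $\phi$ satisfies \cite[Assumptions 1.1 and 3.3]{BP}. We always take $L,\Delta>0$ and $0<2\eps<\bar t$.

\begin{definition}[Oracle complexity]
The class $\cF_h(L,\Delta)$ consists of all $f\in\cC^2(\R^n)$, $n\ge1$, such that $H$ is $L$-Lipschitz continuous and $f(0)-\inf f\le\Delta$. A query at $x$ returns $f(x)$, $\nabla f(x)$ and $\nabla^2f(x)$. We denote by $N_h(\eps)$ the least $N$ such that some deterministic method, knowing $h,L,\Delta,\eps$, has a point with $\|g(x)\|\le\eps$ among its first $N$ queries, for every $f\in\cF_h(L,\Delta)$.
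\end{definition}

Our lower bounds remain valid if a query returns the whole germ of $f$ at $x$.

\begin{definition}[Roughness]
With $\rho$ as in \eqref{eq:rho}, the roughness of $h$ at $t\in(0,\bar t)$ is
\[
\Lambda(t):=\lip(\rho^2)(t)=2\rho(t)\lip\rho(t)\in[0,\infty].
\]
\end{definition}

Since $h'(t)/t$ is positive and $\cC^1$, the roughness is finite at $t$ exactly when $h''$ is Lipschitz continuous near $t$. Both $\rho$ and $\Lambda$ are unchanged when $h$ is multiplied by a positive constant. Several results assume $\rho\le1$ on $(0,\bar t)$. This means that $h'(t)/t$ is nondecreasing, or equivalently that preconditioning never shortens the Newton step.

\begin{example}[Standard kernels]\label{ex:standard}
The quadratic kernel and the three kernels of \cite{BP} are given, for $t>0$, by
\[
\begin{array}{c|cccc}
h(t)&t^2/2&\cosh t-1&\exp(t)-t-1&-t-\ln(1-t)\\\hline
\rho(t)&1&\tanh(t)/t&(1-\exp(-t))/t&1-t
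\end{array}
\]
In each case $\rho\le1$ and $\rho$ is $1$-Lipschitz continuous, so $\Lambda\le2$. Moreover, $h''\ge1$, and $h'(t)\le2t$ for $t\le1/2$.
\end{example}

\section{Lower complexity bounds}\label{sec:lower}

\subsection{Kernels of finite roughness}

A smooth objective need not have a Lipschitz preconditioned Hessian, because $\nabla^2\phi^*$ is merely continuous. Since $f$ is bounded below, its gradient takes arbitrarily small values, and there $\Lambda$ may be unbounded. We therefore build a hard instance that is univariate wherever $\|g\|<2\eps$. In one variable, $g$ can be prescribed freely by setting $f'=h'(g)$, whatever the kernel.

\begin{theorem}\label{thm:lower}
Suppose that $\rho\le1$ and that $\Lambda(t)\le A<\infty$ for all $t\in[2\eps,\bar t)$. Then
\[
N_h(\eps)\ge c\,\frac{\sqrt L\,\Delta}{h'(2\eps)\sqrt{\eps+\eps^2A}} .
\]
\end{theorem}

Together with Example~\ref{ex:standard} and \eqref{eq:BP}, this settles the standard kernels.

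\begin{corollary}\label{cor:standard}
Let $h$ be $\mu$ times a standard kernel, and let $\eps\le1/4$. Then $N_h(\eps)$ is within absolute constant factors of $1+\sqrt L\Delta/(\mu\eps^{3/2})$.
\end{corollary}

\subsection{Arbitrary kernels}

Univariate objectives give two bounds that need no regularity beyond Assumption~\ref{as:kernel}.

\begin{theorem}\label{thm:all}
For every kernel, the following hold already in dimension one.
\begin{enumerate}
\item[(i)] A deterministic method that receives derivatives of $f$, but not its values, needs at least $c\sqrt L\Delta/(h'(2\eps)\sqrt\eps)$ queries in the worst case.
\item[(ii)] $N_h(\eps)\ge\log_2(1/\eps)-\cO(1)$.
\end{enumerate}
\end{theorem}

The regularized method \cite[Algorithm 2]{BP} uses no function values. By (i) and \eqref{eq:BP}, its worst case is $\Theta(\eps^{-3/2})$ for every kernel. The gains in the next section are therefore gains over that method, and cannot be had by analyzing it more sharply.

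\section{Faster rates for rough kernels}\label{sec:upper}

\subsection{Curvature of gradient lines}

Let $f\in\cF_h(L,\Delta)$ and write $t=t(x):=\|g(x)\|$, so that $\|\nabla f\|=h'(t)$. Where $t>0$, define
\[
u:=\frac gt=\frac{\nabla f}{\|\nabla f\|},\quad P:=\id-uu^\top,\quad
q:=\langle u,Hu\rangle,\quad a:=PHu,\quad b:=PH^\top u .
\]
Then $Hu=qu+a$, $\nabla t=H^\top u=qu+b$ and $Du=PH/t$. The \emph{gradient lines} are the integral curves of $u$. Their curvature vector is $(Du)u=a/t$.

Differentiating $\nabla f=\nabla\phi(g)$ gives $\nabla^2f=h''(t)(uu^\top+\rho(t)P)H$. This matrix is symmetric. Equating $P(\nabla^2f)^\top u$ and $P(\nabla^2f)u$ yields
\begin{equation}\label{eq:sym}
b=\rho(t)\,a .
\end{equation}
The vectors $a$ and $b$ are built from $g$ and $H$, so they are locally Lipschitz continuous. If $\rho$ is rough, \eqref{eq:sym} can only hold when they are small.

\begin{lemma}\label{lem:basic}
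Let $t=t(x)>0$. If $\Lambda(t)=\infty$, then $a(x)=0$. If $\rho(t)\le1$, then at $x$
\begin{align}
\Lambda(t)\|a\|^2&\le4L+8\|H\|^2/t,\label{eq:I}\\
\Lambda(t)|q|\|a\|&\le4L+8\|H\|\|a\|/t.\label{eq:II}
\end{align}
\end{lemma}

In general the class places no bound on $\|H\|$. The next lemma removes this quantity from the curvature estimate. It also shows that when $\|H\|$ is large, a Newton step along the gradient is very effective.

\begin{lemma}\label{lem:curv}
Suppose that $\rho\le1$, that $t=t(x)>0$, and that $s\Lambda(s)\ge10^5$ for all $s\in[t,\bar t)$. Then at $x$:
\begin{enumerate}
\item[(i)] $\|(Du)u\|\le30\sqrt L/\big(t\sqrt{\Lambda(t)}\big)$;
\item[(ii)] if $\|H\|^2\ge100Lt$, then $q\ne0$ and $\|g(x-(t/q)u)\|\le10^4Lt^2/\|H\|^2$.
\end{enumerate}
\end{lemma}

\subsection{A long-step method}

The linear model of $g$ has error of order $\eps$ at distance $r=\sqrt{\eps/L}$. If gradient lines have curvature at most $k\ll1/r$, we would like to take steps of length comparable to $1/k$ instead. Two difficulties arise. A straight step can end much farther than $r$ from the gradient line, where the linear model says nothing. Also, the curvature bound fails where the gradient is small, and such points might lie close to the path. The following lemma handles both. It involves no kernel.

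\begin{lemma}\label{lem:tube}
Let $\eta=10^{-5}$, let $f\in\cC^2(\R^n)$, and let $m,k,R>0$ satisfy $kR\le\eta$. Suppose that $\|(Du)u\|\le k$ wherever $\|\nabla f\|\ge m$. Let $e$ be a unit vector and
\[
\Gamma(s)=z+se+\beta(s),\qquad |s|\le R,
\]
where $\beta$ is piecewise linear, $\eta$-Lipschitz continuous and orthogonal to $e$. Suppose that $\|\nabla f\|\ge2m$ and $\|u-e\|\le\eta$ on $\Gamma$. Then $f(p)\le f(\Gamma(R/2))$ for every $p$ with $p-\Gamma(0)\perp e$ and $\|p-\Gamma(0)\|\le\eta R$.
\end{lemma}

We use it in contrapositive form. If a long step fails to decrease $f$ sufficiently, then short steps from the same point must soon reach approximate stationarity. Algorithm~\ref{alg} therefore switches to short steps only once.

\begin{algorithm}[ht]
\caption{Long-step method}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $\eps,L,\kappa>0$; the quantities $t,u,q,H$ are evaluated at the current $x$
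\STATE Set $x=0$, $r=\sqrt{\eps/L}$, $k=30\kappa\sqrt L$, $\ell=10^{-5}/(12k)$ and $\tau=r/400$
\WHILE{$t>\eps$ and $f(x-\ell u)\le f(x)-\ell h'(\eps/2)/4$}
\STATE $x\leftarrow x-\ell u$
\ENDWHILE
\WHILE{$t>\eps$}
\STATE \textbf{if} $\|H\|\ge100t/r$ \textbf{then} $x\leftarrow x-(t/q)u$ \textbf{else} $x\leftarrow x-\tau u$
\ENDWHILE
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Suppose that $\rho\le1$ and that $\Lambda(t)\ge\max\{10^5/t,\,(\kappa t)^{-2}\}$ for all $t\in[\eps/4,\bar t)$. On every $f\in\cF_h(L,\Delta)$, Algorithm~\ref{alg} finds a point with $\|g(x)\|\le\eps$ using at most
\[
C\Big(1+\frac{\kappa\sqrt L\,\Delta}{h'(\eps/2)}+\frac1{\kappa\sqrt\eps}\Big)
\]
queries.
\end{theorem}

\subsection{Optimal exponents}

The same modulus appears in Theorems~\ref{thm:lower} and~\ref{thm:upper}. When it varies regularly, the two bounds meet.

\begin{theorem}\label{thm:formula}
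Suppose that $\rho\le1$, $t\Lambda(t)\ge10^5$ and $\lambda\le\Lambda\le K\lambda$ on $(0,\bar t)$. Here $K\ge1$, and $\lambda$ is a positive, finite, nonincreasing function for which $t^2\lambda(t)$ is nondecreasing. Then, for all sufficiently small $\eps$, the complexity $N_h(\eps)$ equals
\[
\frac{\sqrt L\,\Delta}{h''(0)\,\eps^2\sqrt{\Lambda(\eps)}}
\]
up to factors that depend only on $K$.
\end{theorem}

A sawtooth of tiny amplitude can have any prescribed slope. Subtracting one from $\rho^2$ produces the following examples.

\begin{theorem}\label{thm:spectrum}
Let $\bar h$ be a standard kernel, $\theta\in[1,3/2]$ and $\delta>0$. There is a kernel $h$ with the same domain and with $\bar h''\le h''\le(1+\delta)\bar h''$ such that, for all $L,\Delta>0$,
\[
N_h(\eps)=\Theta\big(\sqrt L\,\Delta\,\eps^{-\theta}\big)\qquad\text{as }\eps\to0 .
\]
\end{theorem}

\subsection{Generic kernels}

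Fix any kernel $\bar h$. Each bounded continuous function $w$ on $[0,\bar t)$ defines a kernel through $h''(t)=\bar h''(t)\exp(w(|t|))$. We call a property \emph{generic} if it holds for all $w$ outside a meagre set in the supremum norm. The next result does not require $\rho\le1$.

\begin{theorem}\label{thm:generic}
Generically, $h''$ is Lipschitz continuous on no nondegenerate interval. For every kernel with this property, all gradient lines of all $f\in\cF_h(L,\Delta)$ are straight, and
\[
\log_2\frac1\eps-\cO(1)\le N_h(\eps)\le6+\log_2^+\frac{\sqrt L\,\Delta}{\mu\,\eps^{3/2}} .
\]
\end{theorem}

The method behind the upper bound tests whether two gradients are parallel, so it relies on the oracle being exact.

\begin{remark}[Local convergence]
For these kernels, let $x^\star$ be a stationary point of $f\in\cF_h(L,\Delta)$ with invertible Hessian. Evaluating $a=0$ at $x^\star+sv$ and letting $s\to0$ shows that $H(x^\star)v$ is an eigenvector of $H(x^\star)$ for every $v\ne0$. Hence $\nabla^2f(x^\star)=h''(0)H(x^\star)$ is a multiple of the identity. For a generic kernel, the quadratic convergence result \cite[Theorem 2.4(ii)]{BP} thus applies only to minimizers with condition number one.
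\end{remark}

\section{Conclusion}

For deterministic methods and isotropic reference functions, the dimension-free rate $\eps^{-3/2}$ is optimal for the standard kernels. Arbitrarily small perturbations of these kernels change the optimal exponent to any value in $[1,3/2]$, and generic perturbations make the complexity logarithmic. A kernel that is meant to enlarge the class of admissible objectives must therefore be chosen with attention to the regularity of $h''$ as well as to its growth.

Three questions remain open. (i) We do not know whether exponents in $(0,1)$ occur. For $\rho\le1$ and $\Lambda(t)$ of order $1+t^{-\gamma}$ with $2<\gamma<4$, Theorem~\ref{thm:lower} gives the lower bound $\eps^{-(2-\gamma/2)}$, but Theorem~\ref{thm:upper} does not match it. (ii) Our lower bounds do not cover randomized methods. (iii) Separable reference functions obey a different symmetry relation, which we have not studied.

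\appendix

\section{Proofs of Section~\ref{sec:lower}}

\subsection{Proof of Theorem~\ref{thm:lower}}

\paragraph{A chain without small gradients}
Fix a smooth nondecreasing function $\chi$ that equals $0$ on $(-\infty,1/2]$ and $1$ on $[1,\infty)$. Following \cite{CDHS}, define the link
\[
Q(y,y'):=\chi(y)(2+\arctan y')-\chi(-y)(2-\arctan y').
\]
It vanishes for $|y|\le1/2$ and has bounded derivatives of orders one to three. Moreover, $|Q|\le4$, $\partial_yQ\ge0$ and $\partial_{y'}Q=\chi(|y|)/(1+y'^2)$. For an integer $T\ge1$ and $z\in\R^T$, put $z_0=1$ and
\[
S(z):=4T+\sum_{j=1}^TQ(z_{j-1},z_j),\qquad
F(z):=2\chi\Big(2+\frac{z_T}T\Big)S(z)+\int_0^{z_T}\chi(|y|)\,dy .
\]
We have $0\le S\le8T$. The cutoff $\chi(2+z_T/T)$ equals $1$ for $z_T\ge-T$ and $0$ for $z_T\le-3T/2$. The function $F$ has four properties.
\begin{enumerate}
\item[(a)] \emph{$\|\nabla F\|\ge1$ everywhere.} All terms in all first partial derivatives are nonnegative. If $|z_T|\ge1$, the integral gives $\partial_TF\ge1$. Otherwise the cutoff equals $1$, and the first index $j\ge1$ with $|z_j|<1$ satisfies $\partial_jF\ge2/(1+z_j^2)\ge1$.
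\item[(b)] \emph{$\|\nabla^2F\|,\|\nabla^3F\|\le C$.} Each variable occurs in at most two links, so $\|\nabla S\|\le C\sqrt T$ and $\|\nabla^2S\|,\|\nabla^3S\|\le C$. For $i\le3$, the $i$th derivative of the cutoff is at most $CT^{-i}$ in norm. The product rule gives the claim.
\item[(c)] \emph{On $\{z_T\le-3T/2\}$, $F$ equals $z_T$ plus a constant.}
\item[(d)] \emph{Near a point with $z_j=\dots=z_T=0$, where $j<T$, $F$ depends only on $z_1,\dots,z_j$.} There the later links and the integral vanish, and the cutoff equals $1$.
\end{enumerate}

\paragraph{Scaling and flattening}
Let $G=h'(2\eps)$, let $r>0$ be a parameter, and write $z=x/r$. Define $f_0(x)=GrF(z)$ for $z_T\ge-2T$. On $\{z_T\le-2T\}$, continue $f_0$ as the function of $x_T$ alone with
\[
\partial_Tf_0=h'\big(2\eps\,\chi(z_T+2T+2)\big).
\]
By (c), the identity $f_0=GrF(z)$ persists for $z_T\ge-2T-1$. Hence $f_0\in\cC^2$. We have $F(0)\le16T$, and $F\ge-2T$ on $\{z_T\ge-2T\}$. The continuation lowers $f_0$ by at most $2Gr$ more. Therefore
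\[
f_0(0)-\inf f_0\le20TGr .
\]

\paragraph{Lipschitz continuity of $H$}
On $\{z_T<-2T\}$, the only nonzero coordinate of $g$ is $2\eps\chi(z_T+2T+2)$. Thus $\lip H\le C\eps/r^2$ there.

On $\{z_T>-2T-1\}$, (a) gives $\|\nabla f_0\|\ge G$. For $\|y\|=h'(t)\ge G$, put $\omega=t/\|y\|$. Since $\rho\le1$, we have $\omega\le2\eps/G$. Also
\[
W(y):=\nabla^2\phi^*(y)=\omega\Big(\id-(1-\rho(t))\frac{yy^\top}{\|y\|^2}\Big),\qquad
\frac{dt}{d\|y\|}=\rho\omega,\qquad\frac{d\omega}{d\|y\|}=\frac{(\rho-1)\omega}{\|y\|}.
\]
It follows that $\|W\|\le\omega$ and $\lip W\le3\omega/\|y\|+\omega^2\Lambda(t)/2$. As $H=W(\nabla f_0)\nabla^2f_0$, property (b) yields
\[
\lip H\le\|W\|\,\|\nabla^3f_0\|+(\lip W)\|\nabla^2f_0\|^2
\le C\Big[\frac\eps G\frac G{r^2}+\frac{\eps+\eps^2A}{G^2}\frac{G^2}{r^2}\Big].
\]
The two regions cover $\R^T$. So $H$ is $L$-Lipschitz continuous for $r=C\sqrt{(\eps+\eps^2A)/L}$ with $C$ large enough.

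Set $T=\lfloor\Delta/(20Gr)\rfloor$. It suffices to show that $N_h(\eps)\ge T+1$. This is trivial if $T=0$. Otherwise $f_0\in\cF_h(L,\Delta)$.

\paragraph{The resisting oracle}
Let $V\in\R^{2T\times T}$ have orthonormal columns $v_1,\dots,v_T$, and put $f(x)=f_0(V^\top x)$. By isotropy, the preconditioned gradients of $f$ and $f_0$ satisfy $g(x)=Vg_0(V^\top x)$. Thus $f\in\cF_h(L,\Delta)$.

Given a deterministic method, choose $v_j$ after its $j$th query $x^j$, orthogonal to $x^1,\dots,x^j$ and to $v_1,\dots,v_{j-1}$. Coordinates $j,\dots,T$ of $V^\top x^j$ then vanish. By (d), for $j<T$ the germ of $f$ at $x^j$ is determined by $v_1,\dots,v_j$, so the construction is consistent. Each of the first $T$ queries has $z_T=0$, and hence $\|g\|\ge2\eps$ by (a). \qed

\subsection{Proof of Theorem~\ref{thm:all}}

Let $G=h'(2\eps)$. In dimension one, $f'=h'(g)$ and $H=g'$.

(i) Answer the first $T$ queries as for a linear function of slope $G$. Take the indicator function of the $2r$-neighborhood of these queries, and convolve it with a standard mollifier supported in $[-r,r]$. The result $\omega:\R\to[0,1]$ equals $1$ near each query, satisfies $|\omega''|\le C/r^2$, and has support of measure at most $6rT$.

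The function with $f'=h'(2\eps\omega)$ is consistent with all answers and has $g=2\eps$ at all queries. Its total variation is at most $6rTG$. It belongs to $\cF_h(L,\Delta)$ for $r=C\sqrt{\eps/L}$ and $T=\lfloor\Delta/(6rG)\rfloor$. So the method needs at least $T+1$ queries.

(ii) Fix a nonzero smooth function $B\ge0$ with compact support in $(0,1)$. Scale it so that $B<\bar t$, $|B''|\le L$ and $I:=\int_0^1h'(B)\le\Delta/2$. As $\eps\to0$,
\[
I_\eps:=\int_0^1\big(h'(B-2\eps)+G\big)\to I>0 .
\]
Put $\Pi=I_\eps/G$ and $T=\lfloor\Pi\rfloor=\Theta(1/\eps)$. For $j=0,\dots,T-1$, define $f_j(0)=0$ and $f_j'(x)=h'(B(x-j)-2\eps)$ on $[0,\Pi]$. This derivative has integral zero and equals $-G$ near both endpoints. Hence $f_j$ extends to a $\Pi$-periodic $\cC^2$ function. Since $f_j\ge-G\Pi=-I_\eps$, it belongs to $\cF_h(L,\Delta)$ for small $\eps$.

Call a query a \emph{hit} if it lies in $(j,j+1)$ modulo $\Pi$. Only a hit can have $|g|\le\eps$. A query that is not a hit has at most two possible answers, according to the side of $(j,j+1)$ on which it falls in $[0,\Pi)$. Before its first hit, the method therefore moves in a binary decision tree, and each node is a hit for at most one $j$. Succeeding within $N$ queries for all $j$ requires $2^N-1\ge T$. \qed

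\section{Proofs of Section~\ref{sec:upper}}

\subsection{Proof of Lemma~\ref{lem:basic}}

We may assume $a(x)\ne0$, and then $b(x)\ne0$ by \eqref{eq:sym}. Let $v$ be a unit vector with $\langle\nabla t(x),v\rangle\ne0$. We restrict all quantities to the line $s\mapsto x+sv$ and take Lipschitz moduli at $s=0$.

The norm of $a=Hu-\langle u,Hu\rangle u$ is a smooth function of $(H,u)$ near $(H(x),u(x))$. The variation of $H$ contributes at most $L$ to its modulus. The vector $u$ is $\cC^1$, with derivative $\dot u=PHv/t$. For fixed $H$, the induced derivative of $a$ has component $PH\dot u-q\dot u$ orthogonal to $u$. Only this component affects $\|a\|$ to first order, because $a\perp u$. The same reasoning applies to $b$, with $H^\top$ in place of $H$. Hence
\[
\lip\|a\|,\ \lip\|b\|\ \le\ L+2\|H\|\|PHv\|/t .
\]
The map $s\mapsto t(x+sv)$ is a $\cC^1$ diffeomorphism near $0$, and $\rho(t)=\|b\|/\|a\|$ along the line. The quotient rule, multiplied by $2\rho$, gives
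\begin{equation}\label{eq:general}
\Lambda(t)\,|\langle\nabla t,v\rangle|\,\|a\|\le2\rho(1+\rho)\big(L+2\|H\|\|PHv\|/t\big).
\end{equation}
Take $v=a/\|a\|$, for which $\langle\nabla t,v\rangle=\rho\|a\|\ne0$. Then \eqref{eq:general} shows that $\Lambda(t)<\infty$, which proves the first claim. For $\rho(t)\le1$ it also gives \eqref{eq:I}. If $q\ne0$, the choice $v=u$ gives \eqref{eq:II}. If $q=0$, \eqref{eq:II} is trivial. \qed

\subsection{Proof of Lemma~\ref{lem:curv}}

Write $M=\|H(x)\|$ and $\Lambda=\Lambda(t)$. If $M^2<100Lt$, then \eqref{eq:I} gives $\|a\|^2\le804L/\Lambda$, which proves (i). Assume from now on that $M^2\ge100Lt$.

We claim that $|q|\ge M/100$. Suppose not. By \eqref{eq:I}, $\|b\|^2\le\|a\|^2\le9\cdot10^{-5}M^2$. Thus $\|b\|\le M/100$ and $\|H^\top u\|\le M/50$. Choose unit singular vectors $v,e$ with $Hv=Me$ and $H^\top e=Mv$. Then
\[
|\langle u,e\rangle|=|\langle H^\top u,v\rangle|/M\le1/50 .
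\]
Put $y_\pm=x\pm(t/M)v$ and $w_\pm=g(y_\pm)/t$. Lipschitz continuity of $H$ gives
\[
\|H(y_\pm)-H\|\le M/100,\qquad\|w_\pm-(u\pm e)\|\le1/200 .
\]
Consequently $1.39\le\|w_\pm\|\le1.44$. Since $u+e\perp u-e$, we also have $|\langle w_+,w_-\rangle|\le0.02$. Furthermore,
\[
\|H(y_\pm)^\top w_\pm\mp Mv\|\le\Big(\frac{1.44}{100}+\frac1{200}+\frac1{50}\Big)M\le0.04M .
\]
As $t\le t(y_\pm)\le1.44t$, inequality \eqref{eq:I} at $y_\pm$ again gives $\|b(y_\pm)\|\le M/100$. Now $P(y_\pm)H(y_\pm)^\top w_\pm=\|w_\pm\|\,b(y_\pm)$, so $\|P(y_\pm)v\|\le0.06$. Thus both $w_+$ and $w_-$ make an angle of less than $4^\circ$ with the line $\R v$. This contradicts $|\langle w_+,w_-\rangle|\le0.02$ and proves the claim.

Inserting $|q|\ge M/100$ and $1/t\le10^{-5}\Lambda$ into \eqref{eq:II} yields
\[
M\|a\|\le404L/\Lambda .
\]
This also holds if $\Lambda=\infty$, since then $a=0$. As $\|a\|\le M$, statement (i) follows.

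Finally, $g-(t/q)Hu=-(t/q)a$. Therefore
\[
\|g(x-(t/q)u)\|\le\frac{t\|a\|}{|q|}+\frac{Lt^2}{2q^2}
\le\Big(\frac{40400}{t\Lambda}+5000\Big)\frac{Lt^2}{M^2},
\]
which proves (ii). \qed

\subsection{Proof of Lemma~\ref{lem:tube}}

For $p$ with $s(p):=\langle p-z,e\rangle\in[-R,R]$, define
\[
d(p):=\|p-\Gamma(s(p))\|,\qquad\nu(p):=\frac{p-\Gamma(s(p))}{d(p)},\qquad\Xi(p):=|s(p)|+1000\,d(p).
\]
The unit vector $\nu$ is defined off $\Gamma$ and is orthogonal to $e$. Call $p$ \emph{regular} if $\|\nabla f(p)\|>m$ and either $p\in\Gamma$ or $|\langle u(p),\nu(p)\rangle|<1/2$. Since $|\langle u,\nu\rangle|\le\|u-e\|$, all points near $\Gamma$ are regular. Hence the regular points form a relatively open subset of the compact set $\{\Xi\le R/2\}$.

If this set contains irregular points, let $\bar p$ be one that minimizes $\Xi$, and put $\xi=\Xi(\bar p)$. Otherwise put $\xi=R/2$. Let $\Omega=\{\Xi\le\xi\}$. Each point of $\Omega\setminus\Gamma$ is a limit of points with smaller $\Xi$. Therefore
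\begin{equation}\label{eq:closed}
\|\nabla f\|\ge m\ \text{ on }\Omega,\qquad|\langle u,\nu\rangle|\le1/2\ \text{ on }\Omega\setminus\Gamma .
\end{equation}

\paragraph{Step 1: level sets connect $\Omega$ to $\Gamma$}
Starting from $p\in\Omega\setminus\Gamma$, follow the unit vector field $X=-P\nu/\|P\nu\|$, which is tangent to the level sets of $f$. Along this path $|\dot s|\le1$. Almost everywhere,
\[
\dot d=\langle\nu,X-\dot s\,\beta'(s)\rangle\le-\|P\nu\|+\eta .
\]
By \eqref{eq:closed}, $\|P\nu\|\ge\sqrt3/2$ on $\Omega\setminus\Gamma$, so $\dot d\le-1/2$ on a neighborhood of that set. Thus $\Xi$ decreases, the path stays in $\Omega$, and it reaches $\Gamma$ after a length of at most $2d(p)$.

The one-sided derivatives of $f\circ\Gamma$ are $\|\nabla f\|\langle u,e+\beta'\rangle$, and $|\langle u,e+\beta'\rangle-1|\le2\eta^2$. So $f\circ\Gamma$ is strictly increasing. It follows that $U:=(f\circ\Gamma)^{-1}\circ f$ is defined on $\Omega$, that the path from $p$ ends at $\Gamma(U(p))$, and that
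\begin{equation}\label{eq:crude}
|U(p)-s(p)|\le2d(p).
\end{equation}
Since $P\nabla\log\|\nabla f\|=(Du)u$, the function $\log\|\nabla f\|$ changes along the path by at most $2kd(p)\le\eta$. In particular,
\begin{equation}\label{eq:large}
\|\nabla f\|\ge1.9\,m\quad\text{on }\Omega .
\end{equation}
Moreover, the one-sided derivatives of $(f\circ\Gamma)^{-1}$ at $f(p)$, multiplied by $\|\nabla f(p)\|$, lie in $[1-2\eta,1+2\eta]$. This has two consequences:
\begin{enumerate}
\item[(A)] along a segment in $\Omega$, $U$ changes by at most $1+2\eta$ times the length;
\item[(B)] along an arc of a gradient line in $\Omega$, $U$ changes by at least $1-2\eta$ times the length.
\end{enumerate}

\paragraph{Step 2: $U$ is almost linear}
Let $p\in\Omega$, $s=s(p)$ and $d=d(p)$. Consider the two segments from $p$ to $\Gamma(s\pm50d)$. At the fraction $\vartheta\in[0,1]$ of either segment, the function $s(\cdot)$ has changed by $50\vartheta d$, and $d(\cdot)$ is at most $(1-\vartheta)d+100\eta\vartheta d$. Hence $\Xi\le\Xi(p)$ on both segments, and they lie in $\Omega$. Their lengths are at most $d\sqrt{2500+(1+50\eta)^2}$. By (A), $|U(p)-(s\pm50d)|\le50.02\,d$ for both signs. Thus
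\begin{equation}\label{eq:flat}
|U(p)-s(p)|\le d(p)/50\qquad\text{on }\Omega .
\end{equation}

\paragraph{Step 3: there is no irregular point}
Suppose that $\bar p$ exists, and write $\bar d=d(\bar p)>0$. By \eqref{eq:closed} and \eqref{eq:large}, one of the vectors $v=\pm u(\bar p)$ satisfies $\langle v,\nu(\bar p)\rangle=-1/2$. Let $p(\sigma)$ be the unit-speed gradient line that leaves $\bar p$ in the direction $v$.

As long as $\sigma\le\bar d/2$ and $\|\nabla f\|>m$ along this line, the curvature bound gives $\|p(\sigma)-\bar p-\sigma v\|\le\eta\sigma$. Therefore
\[
d(p(\sigma))\le\sqrt{\bar d^2-\bar d\sigma+\sigma^2}+2\eta\sigma\le\bar d-\sigma/4+2\eta\sigma .
\]
Since $|s|$ grows by at most $\sigma$, the line stays in $\Omega$. By \eqref{eq:large}, it then continues up to $p':=p(\bar d/2)\in\Omega$.

Property (B) gives $|U(p')-U(\bar p)|\ge0.49\,\bar d$. On the other hand, $\nu(\bar p)\perp e$ implies $|\langle v,e\rangle|\le\sqrt3/2$. Together with \eqref{eq:flat}, this gives
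\[
|U(p')-U(\bar p)|\le\Big(\frac{\sqrt3}2+\eta\Big)\frac{\bar d}2+\frac{2\bar d}{50}<0.48\,\bar d,
\]
a contradiction.

Hence $\Omega=\{\Xi\le R/2\}$. A point $p$ as in the statement has $s(p)=0$ and $d(p)\le\eta R$, so $p\in\Omega$. By \eqref{eq:crude}, $U(p)\le R/2$, and so $f(p)=f(\Gamma(U(p)))\le f(\Gamma(R/2))$. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}

Put $m=h'(\eps/4)$ and $\eta=10^{-5}$. By Lemma~\ref{lem:curv}(i), $\|(Du)u\|\le k$ wherever $\|\nabla f\|\ge m$. Since $\rho\le1$, we have $h'(\eps/2)\ge2m$.

\paragraph{Long steps and the Newton step}
The first loop accepts at most $4\Delta/(\ell h'(\eps/2))$ steps. In the second loop, suppose that $t>\eps$ and $\|H\|\ge100t/r$. Then $\|H\|^2\ge100Lt$. By Lemma~\ref{lem:curv}(ii), the Newton step is well defined and produces a point with $\|g\|\le Lr^2=\eps$, at which the algorithm stops. It remains to count the short steps.

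\paragraph{One short step}
Consider a short step from $x$, and write $t_0=t(x)>\eps$ and $u_0=u(x)$. On the segment $x-\sigma u_0$, $0\le\sigma\le\tau$, we have $\|H\|\le100t_0/r+L\tau\le101t_0/r$. Hence $t\ge0.74\,t_0$ and $\|Du\|\le\|H\|/t\le1/(2\tau)$ there. Along the segment,
\[
\frac{du}{d\sigma}=-(Du)u+(Du)(u-u_0).
\]
Let $E(\sigma)$ be the maximum of $\|u-u_0\|$ over $[0,\sigma]$. Integration gives $E(\sigma)\le k\sigma+E(\sigma)/2$, that is, $E(\sigma)\le2k\sigma$.

\paragraph{The number of short steps}
Let $\hat x$ be the point at which the second loop starts. We may assume $t(\hat x)>\eps$, so that the long step from $\hat x$ was rejected. Put $e=u(\hat x)$.

Suppose that the short steps reach total length $3\ell$, and consider the initial part of their polygon with that length. On it, $\|\nabla f\|\ge h'(\eps/2)\ge2m$ and $\|u-e\|\le6k\ell=\eta/2$. Its unit tangents are therefore within $\eta/2$ of $-e$. So it is the graph of an $\eta$-Lipschitz function over an interval of the $e$-axis of length at least $2\ell$. Traversed backwards, it contains a curve $\Gamma$ as in Lemma~\ref{lem:tube}, with $R=\ell$ and $\Gamma(\ell)=\hat x$.

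The point $p=\hat x-\ell e$ satisfies $p-\Gamma(0)=\beta(\ell)-\beta(0)$. This vector is orthogonal to $e$ and has norm at most $\eta\ell$. The lemma gives
\[
f(\hat x-\ell e)\le f(\Gamma(\ell/2))\le f(\hat x)-(1-\eta)\,h'(\eps/2)\,\ell/2 .
\]
The long step would thus have been accepted, a contradiction.

So there are at most $3\ell/\tau$ short steps. The total number of queries is at most $3+4\Delta/(\ell h'(\eps/2))+3\ell/\tau$. Substituting $\ell$ and $\tau$ completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:formula}}

Recall that $h'(t)/t\to h''(0)$ as $t\to0$. For the lower bound, apply Theorem~\ref{thm:lower} with $A=K\lambda(\eps)$, and note that $\eps\le\eps^2\Lambda(\eps)\le\eps^2A$.

For the upper bound, take $\kappa=4/(\eps\sqrt{\lambda(\eps)})$. For $t\ge\eps/4$, the two monotonicity conditions give
\[
t^2\Lambda(t)\ge(\eps/4)^2\lambda(\eps/4)\ge\kappa^{-2},
\]
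so Theorem~\ref{thm:upper} applies. Since $\eps^2\lambda(\eps)$ stays bounded as $\eps\to0$, the parameter $\kappa$ stays bounded away from zero. The term $\kappa\sqrt L\Delta/h'(\eps/2)$ is therefore of order at least $1/\eps$, while the other two terms are $\cO(\eps^{-1/2})$. It dominates for small $\eps$, and it has the claimed size. \qed

\subsection{Proof of Theorem~\ref{thm:spectrum}}

Let $\bar\rho$ be the function \eqref{eq:rho} of $\bar h$. Put $\gamma=4-2\theta\in[1,2]$ and $\lambda(t)=10^5(1+t^{-\gamma})$. Then $\lambda$ is nonincreasing, $t^2\lambda(t)$ is nondecreasing, and $t\lambda(t)\ge10^5$. Let $\delta'=\frac12\ln(1+\delta)$.

Choose a locally finite partition of $(0,\bar t)$ into compact intervals, on each of which $\lambda$ varies by a factor of at most $3/2$. On each interval $J$, define the tent $\zeta(t)=2(\max_J\lambda)\operatorname{dist}(t,\partial J)$. Then $\zeta\ge0$ is continuous, and $2\lambda\le\lip\zeta\le3\lambda$ everywhere, including at the breakpoints. Refining the partition makes $\zeta$ smaller than any given positive continuous function. We may therefore assume that $\zeta<\bar\rho^2$ and that $\rho:=\sqrt{\bar\rho^2-\zeta}$ satisfies
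\[
0\le\frac1{\rho(t)}-\frac1{\bar\rho(t)}\le\delta'\,t\exp(-t).
\]
Define an even function $h$ by $h(0)=0$ and, for $t\ge0$,
\[
h'(t)=\bar h'(t)E(t),\qquad E(t):=\exp\int_0^t\Big(\frac1{\rho(s)}-\frac1{\bar\rho(s)}\Big)\frac{ds}s .
\]
Then $h''/h'=1/(t\rho)$, so $\rho$ is indeed the function \eqref{eq:rho} of $h$. The ratio $h''/\bar h''=E\bar\rho/\rho$ is continuous, lies in $[1,\exp(2\delta')]=[1,1+\delta]$, and tends to $1$ as $t\to0$. Hence $h$ is a kernel with the required bounds.

Finally, $\rho\le\bar\rho\le1$. Since $\lip(\bar\rho^2)\le2$, we have $\lambda\le\Lambda\le4\lambda$. Theorem~\ref{thm:formula} gives the exponent $2-\gamma/2=\theta$. \qed

\subsection{Proof of Theorem~\ref{thm:generic}}

\paragraph{Genericity}
Fix an integer $M$ and a nondegenerate compact interval $J\subset(0,\bar t)$ with rational endpoints. The set of $w$ for which $h''$ is $M$-Lipschitz continuous on $J$ is closed. It has empty interior, because adding to $w$ a sufficiently narrow spike of any positive height destroys the property. The union of these countably many sets is meagre.

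\paragraph{Straight gradient lines}
If $h''$ is Lipschitz continuous on no interval, then $\Lambda\equiv\infty$. By Lemma~\ref{lem:basic}, $(Du)u=0$ wherever $g\ne0$.

\paragraph{Complexity}
The lower bound is Theorem~\ref{thm:all}(ii). For the upper bound, query the origin. We may assume $t(0)>\eps$. Put $e=u(0)$ and $G=h'(\eps/2)$. Call $s\ge0$ \emph{good} if
\[
t(-se)>\eps/2,\qquad u(-se)=e,\qquad f(-se)\le f(0)-sG .
\]
One query decides whether $s$ is good. The value $0$ is good. The value $2\Delta/G$ is not, because $f(0)-\inf f\le\Delta$. Bisection produces a good $s_-$ and a value $s_+>s_-$ that is not good, with $s_+-s_-\le\frac12\sqrt{\eps/L}$. Since $G\ge\mu\eps/2$, this takes at most $4+\log_2^+\big(\sqrt L\Delta/(\mu\eps^{3/2})\big)$ queries.

Some $s\in[s_-,s_+]$ satisfies $t(-se)\le\eps/2$. Otherwise the straight gradient line through $-s_-e$ would contain the whole segment. Then $u=e$ and $\|\nabla f\|\ge G$ along it, and $s_+$ would be good.

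On this segment, the linearization of $g$ at $-s_-e$ has error at most $\eps/8$. A point of the segment that minimizes the norm of the linearization therefore satisfies $\|g\|\le\eps/2+\eps/4$. Counting the query at the origin and a last query at this point gives the stated bound. \qed

\end{document}
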